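# Universality of Single Node Flow Polytopes with Three Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex hull of a single constraint whose continuous variables have variable upper bounds. Flow cover inequalities describe the single node flow polytope when all capacities are equal. We show that three capacities already produce every polytope with a compact formulation. Let $P_n$ be the flow polytope with $n$ inflow arcs of each of the capacities $2n+2$, $2n+3$, $2n+4$ and right hand side $2n^2+4n+1$. Every nonempty rational polytope given by an extended formulation is an affine section of $P_n$, with $n$ polynomial in the encoding length of the formulation. A linear description of $P_n$ therefore describes all such polytopes by substitution, with no projection. As consequences, every nonzero integer vector appears, up to scaling, among the second differences of the flow coefficients of a facet, and membership in $P_n$ is P-complete. For two consecutive capacities we give explicit facets with linearly many distinct flow coefficients and with coefficients of factorial size.

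**Keywords:** Mixed integer programming, Polyhedral theory, Variable upper bounds, Extended formulations

## 1 Introduction

Fixed charges in production, location and network models are usually expressed by variable upper bounds. Cutting planes for these models are often derived from one row together with the bounds on its variables. This leads to the set $S$ given by

$$
\sum_{i\in N^+}x_i-\sum_{i\in N^-}x_i+\sum_{i\in N}b_iy_i\le d,\qquad 0\le x_i\le u_i+v_iy_i\quad (i\in N),\qquad y\text{ binary}, \tag{1}
$$

where $N^+$ and $N^-$ partition $N$. We denote its convex hull by $P$. If $N^-=\emptyset$ and $b=u=0$, then $P$ is the *single node flow polytope*, the indices are called *arcs*, and $v_i$ is the *capacity* of arc $i$.

Padberg *et al.* (1985) show that inequalities of flow cover type describe this polytope when all capacities are equal. The continuous variables have coefficients 0 or 1 in these inequalities. Wolsey and Yaman (2021) extend the result to arcs in both directions, and Agra and Constantino (2006) treat general integer variables with constant bounds. For unequal capacities, families of strong inequalities are given by Gu *et al.* (1999), Marchand and Wolsey (1999), and Letchford and Souli (2019), among others. Shebalov and Klabjan (2006) lift flow covers for the general set $S$. Shebalov *et al.* (2013), whose paper is our starting point, study sequence dependent lifting for $S$ and describe $P$ completely when one binary variable is left unfixed. They identify the coefficients of the continuous variables as the main obstacle, and they avoid it by lifting these variables first or by never fixing them. Without variable upper bounds, Dash *et al.* (2016) bound the number of distinct continuous coefficients of a facet in terms of the number of integer variables.

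For arbitrary data, optimization over $P$ is NP-hard, so no tractable description is expected (Karp and Papadimitriou, 1982). Even sequential lifting of a knapsack cover is NP-hard (Chen and Dai, 2018), and cut polytopes are projections of faces of knapsack polytopes (Pokutta and Van Vyve, 2013). These results do not apply to rows with few distinct and small coefficients, over which optimization is easy. For knapsack rows with few distinct coefficients, Köppe *et al.* (2008) give compact extended formulations, and Hojny and Roy (2024) separate lifted covers by sorting. It is natural to hope that the theorem of Padberg *et al.* extends in a similar way to a few capacities.

We show that this hope fails for three capacities. Let $P_n$ be the convex hull of

$$
\sum_{i\in N}x_i\le d,\qquad 0\le x_i\le v_iy_i\quad(i\in N),\qquad y\text{ binary}, \tag{2}
$$

where $M=2n+3$, there are $n$ arcs of each of the capacities $M-1$, $M$, $M+1$, and $d=n(M-1)+M-2$. We call $Q\subseteq\mathbb R^q$ a *section* of a polytope $P'$ if $Q=\{t:\varphi(t)\in P'\}$ for an injective affine map $\varphi$. Substituting $\varphi(t)$ into a description of $P'$ then gives a description of $Q$.

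Our main result is that every nonempty rational polytope is a section of $P_n$, with $n$ polynomial in the encoding length of any extended formulation of the polytope. The map $\varphi$ keeps $y$ fixed at a fractional point and changes only flows. Thus the problem of describing the single sequence $P_n$ contains the problem of projecting an arbitrary compact formulation of a polytope. In particular, it contains the problem of describing $P$ for every set (1) with polynomially bounded integer data. The capacities of $P_n$ grow linearly with $n$, and we make no claim for capacities bounded by a constant.

The closest results that we know are the universality theorems of Itai (1978) for two-commodity flows, De Loera and Onn (2006) for three-way transportation polytopes, and Průša and Werner (2015) for local marginal polytopes. They encode a linear program in the feasible set of a structured linear program. Here the encoding is in the facets of a mixed integer hull that depends on $n$ alone. From this line of work we borrow the removal of large coefficients by binary expansion.

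In Section 2 we introduce a face of $P_n$ and a way to obtain valid inequalities for it. Section 3 proves the theorem for polytopes given by their vertices. Section 4 extends it to extended formulations and draws consequences for facet coefficients, for separation, and for rows with a common capacity. Section 5 gives a family of facets for two capacities.

## 2 A face of the three capacity polytope

In this section we restrict $P_n$ to the solutions that fill the row with exactly $n+1$ open arcs. We first list the points that generate this face, and then we give a sufficient condition for validity.

### 2.1 The face

Let $A=\{A_1,\dots,A_n\}$, $B=\{B_1,\dots,B_n\}$ and $C=\{C_1,\dots,C_n\}$ be the arcs of capacity $M-1$, $M$ and $M+1$. An arc is *open* if $y_i=1$ and *saturated* if $x_i=v_i$. For a vector $z$ we write $z(X)=\sum_{i\in X}z_i$. We use the affine coordinates

$$
\chi_i=1-y_i\quad(i\in A),\qquad \chi_i=y_i\quad(i\in B\cup C),\qquad s_i=v_iy_i-x_i\quad(i\in N).
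$$

The unit vectors of $\chi_i$ and $s_i$ are denoted by $e_i$ and $f_i$.

Given $J\subseteq B\cup C$, let $F$ be the set of points of $P_n$ satisfying

$$
\chi(B)+\chi(C)=\chi(A)+1,\qquad s(N)=2+\chi(A)+\chi(C),\qquad s_i=0\quad(i\notin J). \tag{3}
$$

A set $X\subseteq N$ is *balanced* if $|X\cap B|+|X\cap C|=|X\cap A|+1$. Its *excess* is $E(X)=2+|X\cap A|+|X\cap C|$. For a balanced set $X$ and $j\in X\cap J$ we define

$$
[X,j]=\sum_{i\in X}e_i+E(X)f_j .
$$

**Lemma 1.** The set $F$ is the convex hull of the points $[X,j]$.

*Proof.* The first equation in (3) says that $y(N)=n+1$. Under this equation $\sum_i v_iy_i=d+2+\chi(A)+\chi(C)$, so the second one says that $x(N)=d$. Since $n(M+1)<d$, the inequality $y(N)\ge n+1$ is valid on the face $x(N)=d$. Hence $F$ is a face of $P_n$, and it is the convex hull of the solutions of (2) that it contains.

At such a solution $\chi$ is the incidence vector of a balanced set $X$. The vector $s$ is nonnegative, is supported on $X\cap J$, and has sum $E(X)>0$. The solution is therefore a convex combination of the points $[X,j]$. Conversely, each $[X,j]$ is feasible because $E(X)\le 2n+2=M-1$. $\square$

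**Example.** For $n=2$ the capacities are $6,6,7,7,8,8$ and $d=17$. The set $X=\{A_1,B_1,C_1\}$ is balanced and has excess 4. At $[X,C_1]$ the open arcs are $A_2,B_1,C_1$, and their flows are $6,7,4$. $\square$

### 2.2 Valid inequalities from prices

Assign a *cost* $g_i$ to every arc and two numbers $\xi^j,\eta^j$ to every $j\in J$. The *price* of arc $i$ with respect to $j$ is

$$
\pi^j_i=\xi^j\quad(i\in A),\qquad \pi^j_i=\eta^j\quad(i\in B),\qquad \pi^j_i=\xi^j+2\eta^j\quad(i\in C).
$$

Let $\lambda^j=\xi^j+\eta^j$. A balanced set $X\ni j$ is *cheap for $j$* if $g_i\le\pi^j_i$ for $i\in X\setminus\{j\}$ and $g_i\ge\pi^j_i$ for $i\notin X$. The following lemma is a Lagrangian relaxation of the balance condition.

**Lemma 2.** Suppose that every $j\in J$ has a cheap set $X$ with $g(X)-\lambda^jE(X)=\gamma$. Then

$$
\sum_{i\in N}g_i\chi_i-\sum_{j\in J}\lambda^js_j\ge\gamma \tag{4}
$$

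is valid for $F$, and it is tight at $[X,j]$ whenever $X$ is cheap for $j$.

*Proof.* Every balanced set satisfies $\pi^j(X)=\lambda^j(E(X)-2)+\eta^j$. The left hand side of (4) at $[X,j]$ therefore equals

$$
\sum_{i\in X}(g_i-\pi^j_i)+\eta^j-2\lambda^j .
$$

Every cheap set minimizes this expression among the sets containing $j$, and the minimum is $\gamma$ by assumption. The claim follows from Lemma 1. $\square$

## 3 Sections of the three capacity polytope

In this section we prove the main theorem for a polytope with small integer vertices. Let $\mathbf 1_j$ be the unit vector of the flow $x_j$.

**Theorem 1.** Let $Q\subseteq\mathbb R^q$ be the convex hull of integer points $t^1,\dots,t^K$ with $\|t^k\|_1\le\Delta$, where $\Delta$ is a positive integer. There is an $n_0=\mathcal O(K^2q^2\Delta)$ with the following property. For every $n\ge n_0$ there are a rational point $(x^*,y^*)$, a rational $\varepsilon>0$, and distinct arcs $j_1,j_1',\dots,j_{q+1},j_{q+1}'$ such that, for all $t\in\mathbb R^q$,

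$$
t\in Q\iff\Big(x^*+\varepsilon\sum_{i=1}^{q+1}t_i(\mathbf 1_{j'_i}-\mathbf 1_{j_i}),\ y^*\Big)\in P_n, \tag{5}
$$

where $t_{q+1}=-(t_1+\dots+t_q)$.

The idea is to make the coefficients of a valid inequality perform arithmetic. Numbers are stored as differences between the costs of consecutive arcs of $B$. Two arcs of $C$ that carry the excess read such a difference and multiply it by the excess, which we can choose. The same two arcs, saturated in other solutions, then write the product into another part of $B$. Adjacent differences add up, so we can evaluate a linear function at each vertex of $Q$.

### 3.1 The construction

Let $m=q+1$, $\Gamma=2\Delta+1$ and $D=K\Gamma(m+1)$. Define $w(t)\in\mathbb R^m$ by $w_i(t)=D+\Gamma i+t_i$, and put $w^k=w(t^k)$. The sum of the coordinates of $w(t)$ does not depend on $t$. We have $t\in Q$ if and only if $w(t)\in\operatorname{conv}\{w^1,\dots,w^K\}$. Moreover,

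$$
D<w^k_1<\dots<w^k_m<D+D/K. \tag{6}
$$

We also set $w_0^k=1$.

A *task* is a pair $(k,i)$ with $1\le k\le K$ and $0\le i\le m$. Its *multiplier* is $\mu_{(k,i)}=(m+2)k\,w^k_i$. We identify the $L=K(m+1)$ tasks with $1,\dots,L$ in the order

$$
(1,0),\dots,(K,0),\ (1,1),\dots,(1,m),\ (2,1),\dots,(2,m),\ \dots,\ (K,m).
$$

By (6), $\mu_\ell\ge\mu_{\ell-1}+m+2$ for every $\ell$, where $\mu_0=0$.

The first $R=(K+2)(m+1)$ arcs of $B$ are called *registers*. Let $\rho_k=(k+1)(m+1)+1$. Task $\ell=(k,i)$ reads the registers with indices $r_\ell=2i+1$ and $r_\ell+1$. It writes to the registers with indices

$$
(p_\ell,p'_\ell)=\begin{cases}(\rho_k+i-1,\ \rho_k+i)& i\ge1,\\ (\rho_k,\ \rho_k+m)& i=0.\end{cases}
$$

The reading takes place in *stage* $\ell$ and the writing in stage $L+\ell$. Let $a_0=c_0=0$, and for $\ell=(k,i)$ let

$$
c_\ell=\mu_\ell-i-2,\quad a_\ell=c_\ell+r_\ell+1,\qquad c_{L+\ell}=c_L+\ell R,\quad a_{L+\ell}=c_{L+\ell}+p'_\ell+1. \tag{7}
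$$

Take any $n\ge n_0=\mu_L+(L+1)R$, and put $a_{2L+1}=c_{2L+1}=n$. Then $n_0=\mathcal O(K^2q^2\Delta)$, and $n$ is at least each of $a_{2L}$, $c_{2L}+2$ and $R+2L$. The sequence $c_u$ is nondecreasing, and (9) below shows that $a_u$ is nondecreasing too.

Each task has two *messengers* and two *monitors*,

$$
j(\ell)=C_{c_{L+\ell}+1},\quad j'(\ell)=C_{c_{L+\ell}+2},\qquad o(\ell)=B_{R+2\ell-1},\quad o'(\ell)=B_{R+2\ell}.
$$

Let $J$ be the set of these $4L$ distinct arcs.

**Example.** Let $Q=[0,1]$, with $t^1=0$ and $t^2=1$. Then $m=2$, $D=18$, $w^1=(21,24)$ and $w^2=(22,23)$. The six multipliers are $4,8,84,96,176,184$. There are 12 registers, and $n_0=268$. $\square$

### 3.2 Points of the face

Let $X(r,c)$ consist of the first $r+c$ arcs of $A$, the first $r$ arcs of $B$, and the first $c$ arcs of $C$. If $j\in J\setminus X(r,c)$, then $X(r,c)\cup\{j\}$ is balanced. Its excess is $2+r+2c$ for a monitor $j$, and $3+r+2c$ for a messenger $j$.

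Divide $A$ into the groups $A^u=\{A_i:a_{u-1}<i\le a_u\}$. Let $V(r,c;j)$ be obtained from $[X(r,c)\cup\{j\},j]$ by replacing the coordinates $\chi_i$ in each group by their mean. This point belongs to $F$, since $F$ is convex and invariant under permutations of $A$.

Fix a task $\ell$, omit it from the notation, and write $c=c_\ell$ and $c'=c_{L+\ell}$. The task has ten points:

$$
\begin{aligned}
&V^1=V(r-1,c;j), &&V^2=V(r,c;j),\\
&V^3=V(r,c;j'), &&V^4=V(r+1,c;j'),\\
&V^5=V(p,c';o), &&V^6=V(p-1,c'+1;o), &&V^7=V(p,c'+1;o),\\
&V^8=V(p'-1,c'+1;o'), &&V^9=V(p'-1,c'+2;o'), &&V^{10}=V(p',c'+1;o').
\end{aligned} \tag{8}
$$

The first four belong to stage $\ell$ and the other six to stage $L+\ell$. By (7), the excess at $V^2$ and $V^3$ is $2\mu_\ell$. We claim that

$$
a_{u-1}\le \chi(A)\le a_u\quad\text{at every point of stage }u. \tag{9}
$$

For $u=\ell=(k,i)$, the value $\chi(A)$ lies between $\mu_\ell+i-2$ and $\mu_\ell+i=a_\ell$, while $a_{\ell-1}\le\mu_{\ell-1}+m\le\mu_\ell-2$. For $u=L+\ell$, it lies between $c_u+p_\ell$ and $a_u$, while $a_{u-1}\le c_{u-1}+R+1=c_u+1$. This proves (9).

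Let $\delta_i=e_{B_{2i+2}}-e_{B_{2i+1}}$ for $0\le i\le m$.

**Lemma 3.** For every task $\ell=(k,i)$ we have

$$
Y_\ell:=V^1-V^2-V^3+V^4=\delta_i+f_{j'}-f_j. \tag{10}
$$

Furthermore,

$$
W_\ell:=e_{B_{p'}}-e_{B_p}-\mu_\ell\delta_i \tag{11}
$$

is a linear combination of $V^1,\dots,V^{10}$. Its coefficients sum to zero and have absolute value at most $\mu_\ell+1$, and the coefficient of $V^{10}$ is 1.

*Proof.* Let $\bar e$ and $\bar e'$ be the means of the vectors $e_i$ over the groups $A^\ell$ and $A^{L+\ell}$. By (9), selecting one more arc of $A$ adds $\bar e$ in stage $\ell$ and $\bar e'$ in stage $L+\ell$. Thus

$$
\begin{aligned}
V^2-V^1&=e_{B_r}+\bar e+f_j, & V^4-V^3&=e_{B_{r+1}}+\bar e+f_{j'},\\
V^7-V^6&=e_{B_p}+\bar e'+f_o, & V^7-V^5&=e_j+\bar e'+2f_o,\\
V^{10}-V^8&=e_{B_{p'}}+\bar e'+f_{o'}, & V^9-V^8&=e_{j'}+\bar e'+2f_{o'}.
\end{aligned}
$$

The first line gives (10). Since $V^3-V^2=e_{j'}-e_j+2\mu_\ell(f_{j'}-f_j)$, we obtain

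$$
\begin{aligned}
2V^{10}-V^8-V^9&=2e_{B_{p'}}+\bar e'-e_{j'},\\
V^5-2V^6+V^7&=2e_{B_p}+\bar e'-e_j,\\
2\mu_\ell Y_\ell-V^3+V^2&=2\mu_\ell\delta_i-e_{j'}+e_j.
\end{aligned}
$$

Subtracting the last two equations from the first gives $2W_\ell$, with coefficients as claimed. $\square$

We call all points (8) *base points*, except for the point $V^{10}$ of each task $(k,0)$. We list the base points by task and superscript, so the list has $\nu=10L-K$ entries. Let $\bar V$ be their mean.

### 3.3 Inequalities through the base points

For $z=(z_0,\dots,z_m)$ and $w\in\mathbb R^m$ we write $w\cdot z=\sum_{i=1}^m w_iz_i$.

**Lemma 4.** Let $z\ge0$ satisfy

$$
0\le w^k\cdot z-z_0\le z_m\qquad k=1,\dots,K. \tag{12}
$$

There is an inequality (4) that is valid for $F$ and tight at every base point, and that has $g_{B_2}-g_{B_1}=z_0$ and $\lambda^{j'(\ell)}-\lambda^{j(\ell)}=z_i$ for every task $\ell=(k,i)$.

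*Proof.* We construct costs and prices for Lemma 2 in four steps.

1. *Registers.* Define $0=h_1\le\dots\le h_R=H$ by

$$
h_{2i+2}-h_{2i+1}=z_i\quad(0\le i\le m),\qquad h_{\rho_k+i}-h_{\rho_k+i-1}=\mu_{(k,i)}z_i\quad(1\le i\le m,\ 1\le k\le K),
$$

with all other consecutive differences equal to 0. Register $B_r$ gets cost $h_r$. The arcs of $B$ that are neither registers nor monitors get cost $H$. The monitors will get costs of at least $H$ in Step 4.

For $\ell=(k,i)$ let $h'_\ell=h_{p_\ell}+\mu_\ell z_i$. If $i\ge1$, then $h'_\ell=h_{p'_\ell}$. If $i=0$, then $h_{p'_\ell}-h'_\ell=\mu_{(k,0)}(w^k\cdot z-z_0)$, which lies in $[0,\mu_{(k,m)}z_m]$ by (12). In both cases

$$
h_{p'_\ell-1}\le h'_\ell\le h_{p'_\ell}.
$$

2. *Cheap sets.* Consider any numbers $\sigma_1,\dots,\sigma_{2L+1}$ with

$$
\sigma_1\ge0,\qquad \sigma_{u+1}\ge\sigma_u+2H. \tag{13}
$$

The arcs of $A^u$ get cost $\sigma_u$. So do the arcs $C_i$ with $c_{u-1}<i\le c_u$ that are not messengers. The messengers get the costs

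$$
g_{j(\ell)}=\sigma_{L+\ell}+2h_{p_\ell},\qquad g_{j'(\ell)}=\sigma_{L+\ell}+2h'_\ell .
$$

We choose the prices as follows.

| arc of $J$ | $\xi$ | $\eta$ | points |
|---|---|---|---|
| $j(\ell)$ | $\sigma_\ell$ | $h_{r_\ell}$ | $V^1,V^2$ |
| $j'(\ell)$ | $\sigma_\ell$ | $h_{r_\ell+1}$ | $V^3,V^4$ |
| $o(\ell)$ | $\sigma_{L+\ell}$ | $h_{p_\ell}$ | $V^5,V^6,V^7$ |
| $o'(\ell)$ | $\sigma_{L+\ell}$ | $h'_\ell$ | $V^8,V^9,V^{10}$ |

The set underlying each base point is cheap for the arc in its row. To see this, let $u$ be the stage of the point and consider the three capacities in turn.

- For $A$ the price is $\sigma_u$, and the claim follows from (9).
- For $B$ it follows from the monotonicity of $h$ and the bounds on $h'_\ell$. The point $V^{10}$ needs $h'_\ell=h_{p'_\ell}$, which holds whenever it is a base point.
- For $C$ the price lies in $[\sigma_u,\sigma_u+2H]$, and the first $c_u$ arcs cost at most $\sigma_u$. If $u\le L$, all other arcs cost at least $\sigma_{u+1}$. If $u=L+\ell$, the same is true except for $j(\ell)$ and $j'(\ell)$. The price with respect to $o(\ell)$ is $g_{j(\ell)}$, and $V^5,V^6,V^7$ omit $j'(\ell)$. The price with respect to $o'(\ell)$ is $g_{j'(\ell)}$, and $V^8,V^9,V^{10}$ contain $j(\ell)$. Since $g_{j(\ell)}\le g_{j'(\ell)}$, the claim follows.

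3. *Tightness for the messengers.* The condition of Lemma 2 for $j(\ell)$, taken at $V^2$, reads

$$
\sigma_{L+\ell}=\gamma+\theta_\ell,\qquad\text{where}\quad \theta_\ell=2\mu_\ell(\sigma_\ell+h_{r_\ell})-g(X(r_\ell,c_\ell))-2h_{p_\ell}. \tag{14}
$$

The condition for $j'(\ell)$, taken at $V^3$, is the same equation, because

$$
g_{j'(\ell)}-g_{j(\ell)}=2\mu_\ell z_i=2\mu_\ell\big(\lambda^{j'(\ell)}-\lambda^{j(\ell)}\big).
$$

The number $\theta_\ell$ depends only on $h$ and $\sigma_1,\dots,\sigma_\ell$. The set $X(r_\ell,c_\ell)$ has $2\mu_\ell-3$ arcs in $A\cup C$, so $\theta_\ell$ is affine in $\sigma_\ell$ with slope at least 3. Starting from $\sigma_1=0$, we can therefore choose $\sigma_2,\dots,\sigma_L$ one after another so that $\sigma_\ell\ge\sigma_{\ell-1}+2H$ and $\theta_\ell\ge\theta_{\ell-1}+2H$.

Next choose $\gamma\ge H$ with $\gamma+\theta_1\ge\sigma_L+2H$. Define $\sigma_{L+1},\dots,\sigma_{2L}$ by (14), and let $\sigma_{2L+1}=\sigma_{2L}+2H$. Both (13) and (14) now hold.

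4. *Tightness for the monitors.* For a monitor $o$, take one of its base points $V(r,c;o)$ and set

$$
g_o=\gamma+\lambda^o(2+r+2c)-g(X(r,c)).
$$

This is the condition of Lemma 2 for $o$. The set $X(r,c)$ contains no monitor, and each of its arcs costs at most its price. Hence $g(X(r,c))\le\lambda^o(r+2c)$, and $g_o\ge\gamma+2\lambda^o\ge H$, as required in Step 1.

By Lemma 2, (4) is valid for $F$. The costs are constant on each group $A^u$, so taking means does not change its left hand side. It is therefore tight at all base points. The two stated differences hold by construction. $\square$

### 3.4 Proof of Theorem 1

Let $j_i=j(1,i)$ and $j_i'=j'(1,i)$ for $1\le i\le m$, and let $\varepsilon=1/(2n\nu)$. Define

$$
\Lambda(w)=\sum_{i=1}^m w_i(f_{j_i}-f_{j'_i})-\delta_0,\qquad \varphi(t)=\bar V+\varepsilon\Lambda(w(t)). \tag{15}
$$

In the original coordinates $\varphi$ has the form (5), with $(x^*,y^*)=\varphi(0)$.

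First we show that $\varphi(t^k)\in F$ for every $k$, which gives $\varphi(Q)\subseteq P_n$. The register terms in (11) telescope, so

$$
W_{(k,0)}-\sum_{i=1}^mW_{(k,i)}=\mu_{(k,0)}\Big(\sum_{i=1}^mw^k_i\delta_i-\delta_0\Big).
$$

Together with (10) this yields

$$
\Lambda(w^k)=\frac1{\mu_{(k,0)}}\Big(W_{(k,0)}-\sum_{i=1}^mW_{(k,i)}\Big)-\sum_{i=1}^mw^k_iY_{(1,i)}.
$$

By Lemma 3, the right hand side is a linear combination of points (8). Its coefficients sum to zero and have absolute value at most $2\mu_L+1\le2n$. The only point involved that is not a base point is $V^{10}$ of task $(k,0)$, and its coefficient is positive. Every base point has weight $1/\nu$ in $\bar V$. By the choice of $\varepsilon$, $\varphi(t^k)$ is a convex combination of points of $F$.

Conversely, let $\varphi(t)\in P_n$. Since $\varphi(t)$ satisfies (3), it belongs to $F$. Take any $\psi\in\mathbb R^m$. For a scalar $\tau$ put

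$$
z_i=\psi_i+\tau\quad(1\le i\le m),\qquad z_0=\min_k w^k\cdot z .
$$

The points $w^k$ are positive and have the same coordinate sum. Hence $w^k\cdot z-z_0$ does not depend on $\tau$, and for large $\tau$ the vector $z$ is nonnegative and satisfies (12). The inequality of Lemma 4 is tight at $\bar V$. Evaluating it at $\varphi(t)$ gives $\varepsilon(w(t)\cdot z-z_0)\ge0$. Since $w(t)$ has the same coordinate sum as the $w^k$, this means

$$
\psi\cdot w(t)\ge\min_k\psi\cdot w^k .
$$

As $\psi$ is arbitrary, $w(t)\in\operatorname{conv}\{w^1,\dots,w^K\}$, and so $t\in Q$. $\square$

## 4 Consequences for descriptions and separation

In this section we pass from vertex lists to extended formulations. We then apply the result to $S$, to the coefficients of facets, and to separation.

### 4.1 Extended formulations

**Theorem 2.** Let $Q\subseteq\mathbb R^q$ be a nonempty polytope, given as the coordinate projection of the solution set of a rational system of linear inequalities. There is an $n_0$, bounded by a polynomial in the encoding length of the system, such that $Q$ is a section of $P_n$ for every $n\ge n_0$. The map $\varphi$ keeps $y$ fixed and is computable in time polynomial in $n$ and the encoding length.

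*Proof.* After splitting free variables, adding slacks and clearing denominators, we have

$$
Q=\{G\omega:T\omega=b,\ \omega\ge0\},
$$

where $G$ has entries $0,\pm1$, and $T$ and $b$ are integral. For each variable $\omega_k$ introduce polynomially many variables with $\omega_{k,0}=\omega_k$ and $\omega_{k,l+1}=2\omega_{k,l}$. Using the binary expansion of $|T_{ik}|$, write $T_{ik}\omega_k$ as a signed sum of these variables. We may thus assume that all entries of $T$ have absolute value at most 2.

Cramer's rule provides a positive integer $\Omega$ of polynomial encoding length that bounds the coordinate sum of every vertex of $\{\omega\ge0:T\omega=b\}$ (Schrijver, 1986, Chapter 10). Since $Q$ is bounded, it is the image under $G$ of the convex hull of these vertices. Let $Q'$ be the convex hull of 0 and the columns of $\binom GT$. Then

$$
t\in Q\iff (t,b)/\Omega\in Q' .
$$

It remains to apply Theorem 1 to $Q'$. The construction (15) is explicit. $\square$

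For instance, the spanning tree polytope and the subtour elimination polytope of a complete graph are sections of $P_n$ with polynomially bounded $n$, by the formulations in Martin (1991) and Yannakakis (1991). The general model (1) also reduces to (2).

**Corollary 1.** If $S$ is nonempty and has integer data, then $P$ is a section of $P_n$, where $n$ is bounded by a polynomial in $|N|$ and $\max_i\{|b_i|,|u_i|,|v_i|\}$.

*Proof.* For fixed $y$ the constraints on $x$ are totally unimodular, so $P$ is the convex hull of its integer points. We use the standard dynamic programming formulation, see e.g. Angulo and Van Vyve (2017). The integer points correspond to paths in a layered network whose nodes record the partial sums of the row. This network has polynomial size in the stated parameters, and $P$ is a linear image of its unit flow polytope. Theorem 2 applies. $\square$

The same formulation, applied to (2), has size polynomial in $n$. This gives a converse to Theorem 2. A family of nonempty rational polytopes has extended formulations of polynomial encoding length *if and only if* its members are sections of $P_n$ with polynomially bounded $n$ and with maps of polynomial encoding length.

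### 4.2 Coefficients of the continuous variables

Two facets of $P_n$ are *equivalent* if they differ by a permutation of arcs of equal capacity.

**Corollary 2.** For every nonzero $\zeta\in\mathbb Z^q$ and every $n$ exceeding a polynomial in the encoding length of $\zeta$, there are a facet-defining inequality $\alpha x+\beta y\le\gamma$ of $P_n$, distinct arcs $j_0,j'_0,\dots,j_q,j'_q$, and $\kappa>0$ such that

$$
(\alpha_{j'_i}-\alpha_{j_i})-(\alpha_{j'_0}-\alpha_{j_0})=\kappa\zeta_i\qquad i=1,\dots,q .
$$

Moreover, $P_n$ has $2^{n^{\Omega(1)}}$ pairwise inequivalent facets.

*Proof.* Apply Theorem 2 to $Q=\{t\in[-1,1]^q:\zeta\cdot t\le0\}$. This polytope is full-dimensional and has $\zeta\cdot t\le0$ as a facet. Since $P_n$ is full-dimensional, substituting $\varphi(t)$ into its facet-defining inequalities gives a description of $Q$. One of them must therefore become a positive multiple of $\zeta\cdot t\le0$. By (5) and the proof of Theorem 2, the coefficient of $t_i$ in it is $\varepsilon/\Omega$ times the displayed difference, where $j_0,j_0'$ denotes the last pair of arcs in (5).

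For the second claim take $\zeta=(1,\theta)$ with $1\le\theta\le2^l$. Every $n$ exceeding a polynomial in $l$ serves all these vectors. The value $\theta$ is determined by the coefficients of six arcs, so one equivalence class accounts for at most $(3n)^6$ values. There are thus at least $2^l/(3n)^6$ classes, and we may take $l$ to be a fixed positive power of $n$. $\square$

### 4.3 Separation

Optimization over $P_n$ is elementary. At a vertex at most one arc is neither empty nor saturated. Once this arc and the number of saturated arcs of each capacity are fixed, the best solution is found by sorting. Separation behaves differently.

**Corollary 3.** Deciding whether a given rational point belongs to $P_n$ is P-complete under logarithmic space reductions.

*Proof.* The problem is in P by the compact formulation of Section 4.1. For hardness we reduce from the problem of evaluating a circuit of AND and NOT gates, which is P-complete (Ladner, 1975).

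Use one nonnegative variable for each gate and each input, and fix the inputs. For $g=\neg h$ impose $\omega_g+\omega_h=1$. For $g=h\wedge h'$ impose

$$
\omega_g\le\omega_h,\qquad\omega_g\le\omega_{h'},\qquad\omega_g\ge\omega_h+\omega_{h'}-1,
$$

and add slack variables. This system has a unique solution, and the solution is binary. Append the equation stating that the output is 1, and call the resulting system $T\omega=b$, $\omega\ge0$. If it has $K$ variables, then the circuit outputs 1 if and only if $b/K$ lies in the convex hull of 0 and the columns of $T$.

Apply Theorem 1 to this hull with $n=n_0$. Each coordinate of $\varphi(b/K)$ is an explicit sum of polynomially many fractions with a polynomially bounded common denominator and polynomially bounded numerators. It can be computed in logarithmic space. $\square$

Hence, unless $\mathrm{NC}=\mathrm P$, no exact separation procedure for $P_n$ runs in polylogarithmic time on polynomially many processors. This excludes procedures that enumerate polynomially many patterns and fit each one to the given point by sorting.

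### 4.4 Rows with a common capacity

In the model (1) the coefficients $b_i$ can replace the different capacities.

**Corollary 4.** The polytope $Q$ of Theorem 2 is also a section of the convex hull of a set (1) with $3n$ indices, $N^-=\emptyset$ and $u=0$, in each of the following cases:

a) $v_i=M-1$ and $b_i\in\{0,1,2\}$ for all $i$;

b) $v_i=2M$ and $b_i\in\{-M,1-M\}$ for all $i$.

*Proof.* The map $\varphi$ takes values in the affine space (3), and $Q=\varphi^{-1}(F)$.

a) Let $b_i=0,1,2$ on $A,B,C$, respectively, and keep $d$. Using $x_i+b_iy_i$ as the new flow, we obtain the solutions of (2) that satisfy $x_i\ge b_iy_i$. They include every $[X,j]$, since $E(X)\le M-1$. Their convex hull lies between $F$ and $P_n$, so it has the same section.

b) Let $b_i=-M$ on $B$ and $b_i=1-M$ on $A\cup C$, and let the right hand side be $M-2$. Consider the face on which the row is tight, $x_i=0$ on $A$, and $x_i=2My_i$ on $(B\cup C)\setminus J$. With $\chi=y$ and $s_j=2My_j-x_j$ for $j\in J$, the row reads

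$$
s(J)=M\big(\chi(B)+\chi(C)-\chi(A)-1\big)+2+\chi(A)+\chi(C).
$$

Since $s\ge0$ and $2n+2<M$, the term in parentheses is nonnegative at every mixed integer point of the face. Setting it to zero defines a smaller face. As in Lemma 1, this face is the convex hull of the points $[X,j]$, so it is an affine copy of $F$. $\square$

## 5 The two capacity polytope

We do not know whether two capacities suffice in Theorem 2. In this section we show that they already give facets that are far from flow covers.

Let $n\ge1$, and now let $M=n+2$. Consider (2) with a set $G$ of $n+1$ arcs of capacity $M$, arcs $1,\dots,n$ of capacity $M+1$, and $d=(n+1)M-1$. Define

$$
\alpha_t=\sum_{i=t}^{n-1}i!\quad(0\le t\le n),\qquad \alpha_{n+1}=-n!,
$$

so that $\alpha_t-\alpha_{t+1}=t!$ for $0\le t\le n$. As before, $s_i=v_iy_i-x_i$.

**Theorem 3.** The inequality

$$
\sum_{i\in G}\big(n!\,y_i-\alpha_0s_i\big)+\sum_{t=1}^n\big((n!+\alpha_{t+1})y_t-\alpha_ts_t\big)\le(n+1)!-\alpha_0 \tag{16}
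$$

is facet-defining for this polytope. Its coefficients are coprime integers. The flows have $n+1$ distinct coefficients, the largest of which is at least $(n-1)!$.

*Proof.* Since $\alpha_{j+1}-(j+1)\alpha_j+j\alpha_{j-1}=0$ for $1\le j\le n$, induction gives

$$
\sum_{t=1}^j(\alpha_{t+1}-\alpha_j)-\alpha_j=-\alpha_0\qquad j=0,\dots,n. \tag{17}
$$

We first check validity at the vertices. An arc that is open and empty contributes at most 0 to the left hand side. Indeed, $n!\le M\alpha_0$, we have $n!+\alpha_{t+1}\le(n+1)\alpha_t$ for $t<n$, and both coefficients of arc $n$ vanish. We may therefore assume that such arcs are closed. Since $n(M+1)<d<(n+1)M$, two cases remain.

1. At most $n$ arcs are open, and all of them are saturated. The left hand side is at most $n\cdot n!+\sum_{t=1}^{n-1}\alpha_{t+1}$. By (17) with $j=n$, this equals $(n+1)!-\alpha_0$.

2. Exactly $n+1$ arcs are open and the row is tight. Let $T$ be the set of open arcs of capacity $M+1$, and let $j=\max T$, with $j=0$ if $T$ is empty. The total slack is $|T|+1$, and each unit of it reduces the left hand side by at least $\alpha_j$. The left hand side is thus at most
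$$
(n+1)!+\sum_{t\in T}(\alpha_{t+1}-\alpha_j)-\alpha_j .
$$
The summands with $t<j$ are nonnegative, so (17) gives (16).

The same computation shows that the following solutions are tight.

- $(\mathrm a_j)$, for $0\le j\le n$: Case 2 with $T=\{1,\dots,j\}$, any $n+1-j$ open arcs of $G$, and all slack on arc $j$. If $j=0$, the slack is on any one arc of $G$.
- $(\mathrm b_j)$, for $2\le j\le n$: Case 2 with $T=\{1,\dots,j\}\setminus\{j-1\}$ and all slack on arc $j$.
- $(\mathrm c)$: arcs $1,\dots,n-1$ and one arc of $G$ are saturated, and arc $n$ is closed, or open with flow 0, or open with flow 1.

Suppose that $\sum_i(\pi'_iy_i-\alpha'_is_i)=\gamma'$ at all these solutions. By $(\mathrm a_0)$ and $(\mathrm a_1)$, the vectors $\alpha'$ and $\pi'$ are constant on $G$, with values $\alpha'_0$ and $\pi'_0$. By $(\mathrm c)$, $\alpha'_n=\pi'_n=0$. Comparing $(\mathrm a_j)$ with $(\mathrm a_{j-1})$ and with $(\mathrm b_j)$ gives

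$$
j\alpha'_{j-1}=(j+1)\alpha'_j+\pi'_0-\pi'_j\quad(1\le j\le n),\qquad \pi'_{j-1}=\pi'_0+\alpha'_j\quad(2\le j\le n).
$$

Going from $j=n$ down to $j=1$, we see that $\pi'_0$ determines all coefficients, and hence also $\gamma'$. The equation is therefore unique up to scaling. Since the polytope is full-dimensional, (16) is facet-defining.

Finally, the coefficients of the flows are $\alpha_0>\dots>\alpha_n=0$, where $\alpha_0-\alpha_1=1$ and $\alpha_0\ge(n-1)!$. $\square$

The vertices of this polytope are integral, with entries at most $n+3$. By Hadamard's inequality, each facet has an integer normal with entries of size $n^{\mathcal O(n)}$. The growth in Theorem 3 is thus best possible up to the constant in the exponent.

**Example.** For $n=3$ there are four arcs of capacity 5 and three arcs of capacity 6, and $d=19$. We have $(\alpha_0,\dots,\alpha_3)=(4,3,2,0)$, and (16) reads

$$
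\sum_{i\in G}(4x_i-14y_i)+3x_1-10y_1+2x_2-6y_2\le20 .\qquad\square
$$
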